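# When Inverse and Reverse Regression Coincide

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cause can be predicted from its effect by inverting the causal regression function $\phi$ (inverse regression) or by least squares in anticausal direction (reverse regression). For linear $\phi$, the two predictions agree only if there is no noise. We ask whether a nonlinear mechanism can make them agree exactly. The answer depends on the modulus of continuity $\omega$ of $\phi'$. If $\int_0^1 dh/\omega(h)=\infty$, agreement forces the noise to vanish. If the integral converges, there is a mechanism with this modulus, a uniform cause and a positive joint density for which both regressions are identical. More generally, we give a lower bound on the gap between the two regressions that holds at every noise level, and we show that it is optimal up to constants. We also characterize the individual mechanisms that admit agreement. For independent additive noise, agreement is impossible if the noise density is symmetric, but it occurs for exponential noise.

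## 1 Introduction

Many measurements are taken in order to recover the quantity that caused them. An analyst can then fit the effect as a function of the cause and invert the fit, or regress the cause directly on the effect. Blöbaum, Washio and Shimizu [1] call these procedures inverse and reverse regression, and they state their error asymmetry for the first one. They show with a linear example that the two can differ, and they observe that the difference disappears as the noise tends to zero. Later work [2] likewise treats the two regression functions as mutually inverse only in this limit. This suggests that noise always forces a choice between the true inverse mechanism and the smallest prediction error. Whether this is so for nonlinear mechanisms does not seem to have been asked.

We show that it depends on the regularity of the slope of the mechanism, and that the exact threshold is Osgood's condition from the theory of differential equations. With a Lipschitz or log-Lipschitz slope, any noise separates the two regressions by an amount that we quantify. With a slope that is only Hölder continuous, of any exponent below one, they can be identical. Mechanisms that allow this are not exceptional: a mechanism whose log-slope is a Brownian path almost surely does. Under independent additive noise, the shape of the noise distribution matters as well.

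## 2 Background and Problem Setting

We first fix the notation and recall why the question is trivial for linear mechanisms.

### 2.1 Causal structure and notation

A *mechanism* is an increasing homeomorphism $\phi$ of $[0,1]$. A *model* with mechanism $\phi$ consists of a cause $C$ and an effect $E$ with values in $[0,1]$ such that

$$E=\phi(C)+N,\qquad \mathbb E[N\mid C]=0 .$$

As in [2], the noise may depend on the cause. The cause need not fill the whole interval. After rescaling, this includes the bounded additive noise models of [1], in which $\phi^{-1}$ is defined on the range of $E$. Unbounded effects are treated in Section 3.4. A model is *noisy* if $P(N\neq0)>0$. We write $\mathbb E[X;A]$ for $\mathbb E[X1_A]$.

### 2.2 Problem setting

Inverse regression predicts $\hat C=\phi^{-1}(E)$, and reverse regression predicts $\mathbb E[C\mid E]$. We define

$$\mathcal E=\mathbb E\big[(\hat C-C)^2\big],\qquad \beta=\mathbb E\,\big|\mathbb E[C\mid E]-\hat C\big| .$$

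Here $\mathcal E$ is the anticausal error of [1], which is positive exactly for noisy models. We call $\beta$ the *gap* and say that the regressions *coincide* if $\beta=0$.

**Example (linear mechanism):** If $\phi$ is the identity and $\beta=0$, then $E-C$ is orthogonal both to $C$ and to $E$. It is therefore orthogonal to itself, and there is no noise.

For nonlinear $\phi$, the two conditions concern two different residuals, $\phi(\hat C)-\phi(C)$ and $\hat C-C$. Their ratio is a secant slope of $\phi$. The question is whether fluctuations of this slope can sustain a nonzero noise.

### 2.3 Assumptions

A *modulus* is a continuous, concave, increasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\omega(h)\ge h$. The last requirement is a normalization, since adding $h$ changes a nonzero concave $\omega$ near $0$ by at most a constant factor. We say that $\phi'$ *has modulus* $\omega$ if $|\phi'(x)-\phi'(y)|\le\omega(|x-y|)$ for all $x,y$. *Osgood's condition* [9] is

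$$\int_0^1\frac{dh}{\omega(h)}=\infty . \tag{1}$$

It holds if $\omega$ behaves near $0$ like $h$ or $h\log(1/h)$. It fails for $h\log^{1+\varepsilon}(1/h)$ and for $h^\alpha$ with $\alpha<1$.

## 3 Analysis of the Two Regressions

We first bound the gap from below. We then describe the models with zero gap and use this description to show that the bound is optimal. Finally, we turn to independent noise.

### 3.1 A lower bound on the gap

Let $\phi'$ have modulus $\omega$ and satisfy $0<m\le\phi'\le M$. Note that $m\le1$. Put

$$D=\hat C-C,\qquad R=\frac{\phi(\hat C)-\phi(C)}{D\,\phi'(C)},$$

with $R=1$ if $D=0$. By the mean value theorem, $R\ge m/M$ and $|R-1|\le\omega(|D|)/m$.

We have $\mathbb E[DR\mid C]=0$ and $\mathbb E\,|\mathbb E[D\mid\hat C]|=\beta$. Hence, for every threshold $t$,

$$\mathbb E[DR;\,C\le t]-\mathbb E[D;\,\hat C\le t]\le\beta .$$

With $A_t=\{\max(C,\hat C)\le t\}$, the left side equals

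$$\mathbb E[D(R-1);A_t]+\mathbb E[|D|R;\,C\le t<\hat C]+\mathbb E[|D|;\,\hat C\le t<C].$$

The function $u(t)=\mathbb E[|D|;\ \min(C,\hat C)\le t<\max(C,\hat C)]$ therefore satisfies

$$\frac mM\,u(t)\le\beta+\frac1m\,\mathbb E\big[|D|\,\omega(|D|);A_t\big]. \tag{2}$$

Let $G(t)=\int_0^tu$. Fubini's theorem gives $G(t)\ge\mathbb E[D^2;A_t]$ and $G(1)=\mathcal E$.

The function $\Omega(x)=\sqrt x\,\omega(\sqrt x)$ is increasing. It is also concave, because $\omega$ is an infimum of affine functions with nonnegative coefficients. By Jensen's inequality for $D^2 1_{A_t}$, the expectation in (2) is at most $\Omega(G(t))$.

For $\varepsilon>0$, put $H=\sqrt{\varepsilon+\beta+G}$. Both $\beta$ and $\Omega(G)$ are at most $H\omega(H)$, so almost everywhere

$$2HH'=u\le\frac{2M}{m^2}\,H\,\omega(H). \tag{3}$$

This differential inequality yields the first result.

**Theorem 1 (Gap bound).** *Let $\phi'$ have modulus $\omega$ and satisfy $0<m\le\phi'\le M$. Then every model with mechanism $\phi$ satisfies*

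$$\int_{\sqrt\beta}^{\sqrt{\beta+\mathcal E}}\frac{dh}{\omega(h)}\le\frac M{m^2}.$$

*In particular, under Osgood's condition the two regressions coincide only if there is no noise.*

**Proof.** Divide (3) by $2H\omega(H)$, integrate over $[0,1]$, and let $\varepsilon\to0$. $\square$

### 3.2 Models in which the regressions coincide

Call a finite measure $\pi$ on $[0,1]^2$ *balanced* if, for every Borel set $A$,

$$\int_{\{c\in A\}}\big(\phi(\hat c)-\phi(c)\big)\,d\pi=0,\qquad \int_{\{\hat c\in A\}}(\hat c-c)\,d\pi=0 . \tag{4}$$

The balanced probability measures are exactly the laws of $(C,\hat C)$ in models with $\beta=0$. The conditions are linear in $\pi$, and mass on the diagonal does not affect them.

We regard a pair $(c,\hat c)$ with $c\ne\hat c$ as an *edge*: an interval with a *cause end* $c$ and an *effect end* $\hat c$. A *zigzag* is a strictly increasing sequence $(x_k)_{k\in\mathbb Z}$ in $[0,1]$. Its even terms are cause points, its odd terms are effect points, and its $k$-th edge joins $x_k$ and $x_{k+1}$.

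Let $\delta_k$ be the length of the $k$-th edge and $S_k$ the secant slope of $\phi$ over it. If the edge carries mass $w_k>0$, we call $j_k=w_k\delta_k$ its *flow*. The conditions (4) then read

$$j_k=j_{k-1}\quad(k\text{ odd}),\qquad j_kS_k=j_{k-1}S_{k-1}\quad(k\text{ even}). \tag{5}$$

They determine the masses up to a common factor. We call the zigzag *summable* if $\sum_kw_k<\infty$. A summable zigzag, once normalized, is a noisy model with $\beta=0$.

Conversely, take a noisy model with $\beta=0$, and let $\pi\ne0$ be the off-diagonal part of the law of $(C,\hat C)$. For an edge $e$, let $l(e)$ and $r(e)$ be its left and right ends, each marked as a cause or an effect end. Give a cause end the weight $|\phi(\hat c)-\phi(c)|$ and an effect end the weight $|\hat c-c|$. Denote the weights of the left and right ends by $\mu_l(e)$ and $\mu_r(e)$.

Separating positive and negative parts in (4) shows that the image of $\mu_l\pi$ under $l$ equals the image of $\mu_r\pi$ under $r$. Call this measure on marked points $\nu$, and disintegrate

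$$\mu_l(e)\,\pi(de)=\int\nu(dv)\,Q(v,de),$$

where $Q(v,\cdot)$ is a probability measure on the edges with left end $v$, for $\nu$-almost all $v$.

Starting from an edge $e_0$, draw $e_{k+1}$ from $Q(r(e_k),\cdot)$. Put $w_0=1$ and $w_{k+1}=w_k\,\mu_r(e_k)/\mu_l(e_{k+1})$. For $\pi$-almost every $e_0$, this produces the right half of a zigzag with masses obeying (5). One step of this process acts on measures by

$$(\mathcal T\sigma)(de')=\frac1{\mu_l(e')}\int\sigma(de)\,\mu_r(e)\,Q(r(e),de'),$$

and $\mathcal T\pi=\pi$.

Choose $t$ such that the restriction $\pi_0$ of $\pi$ to $\{l\le t<r\}$ is nonzero. Let $\pi_+$ be the restriction to $\{l>t\}$. Since $\pi_0+\pi_+$ is the restriction to $\{r>t\}$, we have $\mathcal T(\pi_0+\pi_+)=\pi_+$. Iterating gives $\sum_{k\ge1}\mathcal T^k\pi_0\le\pi_+$, and comparing total masses gives

$$\int\mathbb E\Big[\sum_{k\ge1}w_k\,\Big|\,e_0\Big]\,\pi_0(de_0)\le1 . \tag{6}$$

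We obtain a criterion that requires no regularity of $\phi$.

**Theorem 2 (Zigzag criterion).** *A mechanism admits a noisy model in which the two regressions coincide if and only if it has a summable zigzag.*

**Proof.** Sufficiency was noted after (5). For necessity, (6) shows that $\pi_0$-almost every edge has a summable continuation to the right. The mirrored argument, with the restriction to $\{r\le t\}$ in place of $\pi_+$, gives the same to the left. Take an edge that has both continuations and join them. $\square$

### 3.3 Mechanisms with a small or vanishing gap

By (5), a slope that increases across a cause point reduces the flow. We use this to let the flow die out towards both ends of the interval.

Fix a smooth function $g:[0,1]\to[0,1]$ that vanishes outside $(1/5,4/5)$ and equals $1$ on $[2/5,3/5]$. Define the absolute constants

$$\lambda=\frac1{2\max(\|g'\|_\infty,\|g''\|_\infty)},\qquad c_0=\min\Big(\frac{\lambda}{12},\frac1{1000}\Big).$$

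Let $\omega$ be a modulus, and let $0\le a<s$ satisfy

$$\omega(s)\le c_0,\qquad\int_a^s\frac{dh}{\omega(h)}\le c_0 . \tag{7}$$

**The mechanism:** Put $d_0=s$, $\eta_i=\lambda\omega(d_i)$ and $d_{i+1}=(1-\eta_i/2)d_i$. This sequence decreases to $0$. Let $n$ be the first index with $d_n\le a$, where $n=\infty$ if $a=0$. We have

$$d_i=\frac{2(d_i-d_{i+1})}{\lambda\,\omega(d_i)}\le\frac2\lambda\int_{d_{i+1}}^{d_i}\frac{dh}{\omega(h)} .$$

Using this for $i<n-1$, and $d_{n-1}\le s\le c_0$ if $n$ is finite, we get $\sum_{i<n}d_i\le2c_0/\lambda+c_0\le1/4$.

Place adjacent *cells* $I_0,I_1,\dots$ of widths $d_i$, $i<n$, from left to right, so that they end or accumulate at $1$. Place their mirror images at $0$. Divide the remaining interval, of length at least $1/2$, into equal *central cells* of width between $s$ and $2s$. Neighboring widths differ by a factor of at most $2$.

Let $\phi$ be the identity on the central cells, let

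$$\phi(x)=x-\eta_id_i\,g\Big(\frac{x-\inf I_i}{d_i}\Big)\quad\text{on }I_i,$$

and extend it by $\phi(1)=1$ and $\phi(1-x)=1-\phi(x)$. Then $1/2\le\phi'\le3/2$. For $x,y\in I_i$, concavity of $\omega$ gives

$$|\phi'(x)-\phi'(y)|\le\frac{\omega(d_i)}{2d_i}\,|x-y|\le\frac12\,\omega(|x-y|).$$

Since $\phi'=1$ at all cell boundaries, $\phi'$ has modulus $\omega$ on $[0,1]$.

**Random zigzags:** The *cause window* of a cell is its middle fifth. The *effect window* at a cell boundary is the union of the adjoining outer fifths. On effect windows, $\phi$ is the identity.

Suppose a zigzag has a cause point in the window of $I_i$, with its neighbors in the two adjacent effect windows. Both edges then have length between $d_i/5$ and $d_i$. The left slope is at most $1-\eta_i$, and the right slope is at least $1$. Let $J_i$ and $J_{i+1}$ be the flows on the left and right edge. By (5), $J_{i+1}\le(1-\eta_i)J_i$, and $J_{i+1}$ is passed on unchanged to the next cell. Since $1-\eta_i\le(d_{i+1}/d_i)^2$,

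$$\frac{J_{i+1}}{d_{i+1}^2}\le\frac{J_i}{d_i^2}. \tag{8}$$

The mirrored statement holds near $0$.

We draw the points independently and uniformly from their windows and average the resulting measures. Suppose the two flows at the cause point of a cell of width $d$ never exceed $\gamma d^2$. This point then has mass at most $10\gamma d$, so

$$\text{the averaged cause density in this cell is at most }50\gamma . \tag{9}$$

Let $\pi_1$ be the average obtained by using all windows, with flow $s^2/200$ through the central cells. By (8) and (9), its cause density is at most $1/4$. The two edges at the cause point of a central cell have total length at least $2/5$ of its width. Hence

$$\int(\hat c-c)^2\,d\pi_1=\mathbb E\sum_kj_k\delta_k\ge\frac{s^2}{200}\cdot\frac25\cdot\frac12\ge c_0s^2 . \tag{10}$$

If $a=0$, then $\pi_1$ is balanced. If $a>0$, each sequence is finite and ends in two effect points. The first condition in (4) still holds. The second fails only at the two terminal points, in each case by a flow of at most $d_n^2/200$. Adding mass on the diagonal so that the cause becomes uniform therefore gives a model with $\beta\le a^2$.

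**A positive density:** For $a=0$, we now supply the missing cause mass without using the diagonal.

Take an edge in $(0,1)$ with cause end $x$, effect end $x'$ and mass $1$. Let $i\ge1$ be the first index for which $I_{i-1}$ lies to the right of the edge. If the right end of the edge is $x'$, continue it with a random point in the cause window of $I_i$. Otherwise, continue it with a random point in the effect window just before that window. Then use all later windows. Continue to the left in the mirrored way, and assign masses by (5).

A cause point changes the flow by a factor of at most $3$. Together with (8), this bounds the flows at the cause point of $I_k$, $k\ge i$, by $3|x-x'|\,d_k^2/d_{i+1}^2$. The first new edge has length at least $d_i/2$. By (9), there is thus a Borel function $\Lambda(x,x')\ge1$, bounded on compact subsets of $(0,1)^2$, such that:

- the new edge attached to $x$ has mass at most $|x-x'|\Lambda(x,x')$;
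- the new cause points have averaged density at most $|x-x'|\Lambda(x,x')$.

Integrating these zigzags against a nonnegative function $\sigma(x,x')$ gives a balanced measure $\bar\sigma$, provided its total mass is finite. Every new edge has an end drawn uniformly from a window, independently of its other end. Hence $\bar\sigma$ is absolutely continuous, with density at least $\sigma$.

First take $\sigma_2=1/(16\Lambda)>0$. The cause density of $\bar\sigma_2$ is at most $3/16$. The cause density of $\pi_1+\bar\sigma_2$ can therefore be written as $1-p$, with $1/2\le p\le1$.

Next choose a Borel function $\varepsilon(x)\in(0,1-x)$ such that $\varepsilon(x)\Lambda(x,x')\le1/8$ whenever $x<x'<x+\varepsilon(x)$. For a bounded $v\ge0$, take

$$\sigma_3(x,x')=\frac{v(x)}{\varepsilon(x)}\,1_{\{x<x'<x+\varepsilon(x)\}} .$$

The cause density of $\bar\sigma_3$ is $v+Tv$, where $Tv$ is the contribution of the new edges. By the two bounds above, $T$ extends to a linear operator on $L^\infty(0,1)$ of norm at most $1/4$. The equation $v+Tv=p$ thus has a solution with $\|v\|_\infty\le4/3$. This solution is admissible, because $v=p-Tv\ge1/2-1/3>0$.

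With this choice, $\pi_1+\bar\sigma_2+\bar\sigma_3$ is a balanced probability measure with a uniform cause and a positive density. We have arrived at a converse of Theorem 1.

**Theorem 3 (Optimality of the gap bound).** *Let $\omega$ be a modulus, and let $0\le a<s$ satisfy (7). Then there is a mechanism $\phi$, infinitely differentiable on $(0,1)$, whose derivative lies in $[1/2,3/2]$ and has modulus $\omega$, and a model with this mechanism and a uniform cause such that*

$$\beta\le a^2,\qquad\mathcal E\ge c_0s^2 .$$

*If $a=0$, then $(C,E)$ can be chosen to have a strictly positive density on $(0,1)^2$.*

**Proof.** Let $(C,\hat C)$ have the law constructed above, and put $E=\phi(\hat C)$. This law dominates $\pi_1$, so (10) gives the bound on $\mathcal E$. $\square$

If Osgood's condition fails, then (7) holds with $a=0$ for all small $s$. Theorems 1 and 3 therefore answer our question.

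**Corollary 1 (Osgood threshold).** *Let $\omega$ be a modulus. There is a noisy model with coinciding regressions, whose mechanism is a diffeomorphism with derivative of modulus $\omega$, if and only if*

$$\int_0^1\frac{dh}{\omega(h)}<\infty .$$

*In that case, the cause can be taken uniform and the joint density strictly positive.*

A uniform cause satisfies the independence postulate of [1] for every $\phi$. That postulate therefore does not exclude these models.

### 3.4 Independent additive noise

Now let $N$ be independent of $C$, with mean zero and a bounded density $f$. If $\phi(C)$ is bounded on one side, then $E$ leaves the range of $\phi(C)$ with positive probability. Inverse regression then predicts an impossible cause, and reverse regression does not.

We therefore consider increasing diffeomorphisms $\phi:(0,1)\to\mathbb R$ and causes with a positive density. Let $\rho>0$ be the density of $\phi(C)$, let $\psi=\phi^{-1}$, and define the Markov operator

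$$Ph(z)=\mathbb E[h(\phi(C))\mid E=z]=\frac{\mathbb E[h(z-N)\rho(z-N)]}{\mathbb E[\rho(z-N)]}.$$

The regressions coincide exactly if $P\psi=\psi$ almost everywhere, that is,

$$\int\big(\psi(y)-\psi(z)\big)f(z-y)\rho(y)\,dy=0 . \tag{11}$$

**Symmetric noise:** Let $f$ be even. Multiply (11) by $\psi(z)\rho(z)$, integrate over $z$, and symmetrize in $y$ and $z$. This gives

$$\iint\big(\psi(y)-\psi(z)\big)^2f(z-y)\rho(y)\rho(z)\,dy\,dz=0, \tag{12}$$

which is impossible for a strictly increasing $\psi$.

**Skewed noise:** We choose $\rho$ so that the Markov chain with kernel $P$ can escape in both directions, and we take an escape probability as $\psi$. Put

$$\chi(\xi)=\mathbb E\exp(-i\xi N),\qquad\vartheta(\xi)=\operatorname{Im}\frac1{1-\chi(\xi)}\quad(\xi>0).$$

Assume that $f$ is log-concave and that $\vartheta$ is not monotone. Then $N$ has an exponential moment, and there are frequencies $\xi_+,\xi_-$ with $\vartheta'(\xi_+)>0>\vartheta'(\xi_-)$.

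*Step 1: an oscillating density creates a drift.* For fixed $\xi>0$, write

$$Lh(z)=\mathbb E\big[(h(z-N)-h(z))\,(1+\varepsilon\cos\xi(z-N))\big]=L_0h(z)+\varepsilon L_1h(z).$$

For $h_0(z)=z$, we have $L_0h_0=0$ and $L_1h_0(z)=-\operatorname{Re}(i\chi'(\xi)\exp(i\xi z))$. The function

$$h_1(z)=\operatorname{Re}\big(A\exp(i\xi z)\big),\qquad A=\frac{-i\chi'(\xi)}{1-\chi(\xi)},$$

solves $L_0h_1=-L_1h_0$. The function $L_1h_1$ is the sum of a sinusoid of frequency $2\xi$ and the constant

$$\tfrac12\operatorname{Re}\big(A\,(1-\overline{\chi(\xi)})\big)=\tfrac12|1-\chi(\xi)|^2\,\vartheta'(\xi).$$

Since $\chi(2\xi)\ne1$, that sinusoid equals $-L_0h_2$ for another sinusoid $h_2$. Hence $\ell=h_0+\varepsilon h_1+\varepsilon^2h_2$ satisfies

$$L\ell=\tfrac12\varepsilon^2|1-\chi(\xi)|^2\,\vartheta'(\xi)+O(\varepsilon^3)$$

uniformly in $z$. Fix a small $\varepsilon\le1/2$. For the frequencies $\xi_\pm$ we obtain operators $L_\pm$ and Lipschitz functions $\ell_\pm(z)=z+O(1)$ with $\pm L_\pm\ell_\pm\ge c>0$.

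*Step 2: the chain escapes.* Let $q$ be smooth with values in $[1/2,3/2]$, and let $q(y)=1+\varepsilon\cos\xi_\pm y$ for $\pm y\ge1$. With $\langle y\rangle=\sqrt{1+y^2}$ and a small $\kappa>0$, take

$$\rho(y)\propto q(y)\exp(-\kappa\langle y\rangle).$$

Put $V=\exp(-\kappa\ell_+)$ and $\Delta=\ell_+(z-N)-\ell_+(z)$. Then

$$\frac{PV(z)}{V(z)}-1=\frac{\mathbb E\big[(\exp(-\kappa\Delta)-1)\,q(z-N)\exp(\kappa\langle z\rangle-\kappa\langle z-N\rangle)\big]}{\mathbb E\big[q(z-N)\exp(\kappa\langle z\rangle-\kappa\langle z-N\rangle)\big]} .$$

Both $\Delta$ and $\langle z\rangle-\langle z-N\rangle$ are $O(|N|)$. Uniformly in $z$, the denominator is therefore at most $2$ for small $\kappa$, and the numerator is $-\kappa\,\mathbb E[\Delta\,q(z-N)]+O(\kappa^2)$. Moreover, $\mathbb E[\Delta\,q(z-N)]-L_+\ell_+(z)\to0$ as $z\to\infty$. For small $\kappa$, we conclude that $PV\le\gamma V$ on some half-line $[z_0,\infty)$, with $\gamma<1$.

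Let $(X_k)$ be the chain with kernel $P$, and let $\tau$ be its first time below $z_0$. Then $\gamma^{-(k\wedge\tau)}V(X_{k\wedge\tau})$ is a positive supermartingale. Consequently $X_k\to+\infty$ on $\{\tau=\infty\}$, and

$$\Pr(\tau<\infty\mid X_0=z)\le\frac{V(z)}{\inf_{y<z_0}V(y)}\longrightarrow0\qquad(z\to+\infty).$$

The same argument with $\exp(\kappa\ell_-)$ applies at $-\infty$. The function

$$\psi(z)=\Pr(X_k\to+\infty\mid X_0=z)$$

thus satisfies $P\psi=\psi$, $\psi(-\infty)=0$ and $\psi(+\infty)=1$.

*Step 3: $\psi$ is a diffeomorphism.* Since $f$ is log-concave, the kernel $P$ has monotone likelihood ratios and is stochastically increasing in $z$ [11]. Coupling the chains through their quantile functions shows that $\psi$ is nondecreasing.

The distributional derivative $Df$ is a finite measure, so convolution with $f$ gains one bounded derivative. The ratio $\rho/(f*\rho)$ is bounded, and so are all its derivatives, because $|\rho^{(k)}|=O(\rho)$ for each $k$. Iterating the identity

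$$\psi\rho=\big(f*(\psi\rho)\big)\,\frac{\rho}{f*\rho}$$

shows that $\psi$ is infinitely differentiable.

The mean $0$ is interior to the support of $f$. We can thus choose $\theta$ such that $\tilde f(x)=\exp(-\theta x)f(x)$ is maximal at $0$. Differentiating (11) and subtracting $\theta$ times (11) gives

$$\psi'(z)\,(f*\rho)(z)=\int\big(\psi(z-x)-\psi(z)\big)\rho(z-x)\exp(\theta x)\,D\tilde f(dx).$$

The integrand and the measure $D\tilde f$ are both nonnegative for $x<0$ and both nonpositive for $x>0$. If $\psi'(z)=0$, then $\psi(z-x)=\psi(z)$ on the support of $D\tilde f$.

The function $\tilde f$ is log-concave and not constant on $\mathbb R$. On at least one side of $0$, the support of $D\tilde f$ therefore reaches the finite or infinite end of the support of $f$. By monotonicity, $\psi(z-N)=\psi(z)$ almost surely when $N$ lies on that side. By (11), the same holds on the other side, so $\psi$ is constant near $z$. The set $\{\psi'=0\}$ is thus open and closed. As $\psi$ is not constant, this set is empty.

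We summarize both cases.

**Theorem 4 (Additive noise).** *Let $N$ have mean zero and a bounded density $f$. Consider models $E=\phi(C)+N$ in which $C$ is independent of $N$ and has a positive density, and $\phi:(0,1)\to\mathbb R$ is an increasing diffeomorphism.*

1. *If $f$ is symmetric, the two regressions never coincide.*
2. *If $f$ is log-concave and $\vartheta$ is not monotone, they coincide for some infinitely differentiable mechanism and cause density. This applies to centered exponential noise and to every centered Gamma noise of shape at least $1$.*

**Proof.** The first part follows from (12). For the second, let $Y$ have the density $\rho$ of Step 2, and put $C=\psi(Y)$ and $\phi=\psi^{-1}$. For a centered Gamma variable of shape $k$ and unit scale, $\chi(\xi)=\exp(ik\xi)(1+i\xi)^{-k}$. Its argument $k(\xi-\arctan\xi)$ is unbounded, so $\vartheta=\operatorname{Im}\chi/|1-\chi|^2$ changes sign infinitely often. $\square$

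## 4 Evaluations for Specific Mechanisms

We now apply the results to concrete families. All evaluations are analytical.

### 4.1 Regular mechanisms

If $\phi'$ is Lipschitz with constant $K\ge1$, Theorem 1 gives

$$\beta\ge\frac{\mathcal E}{\exp(2KM/m^2)-1}$$

for all distributions of the cause and the noise. No bound that is linear in $\mathcal E$ holds for a weaker modulus. Indeed, if $\omega(h)/h\to\infty$ as $h\to0$, then (7) can be satisfied with $a/s$ arbitrarily small.

Theorem 2 also covers mechanisms whose slope vanishes or is unbounded, such as the power functions used in [1].

**Corollary 2 (Piecewise convex or concave mechanisms).** *Suppose every point of $[0,1)$ has a right neighborhood on which $\phi$ is convex or concave. Then the two regressions coincide only if there is no noise.*

**Proof.** For any zigzag, the points $x_k$ with sufficiently negative $k$ lie in such a neighborhood of their limit. If $\phi$ is convex there, (5) gives $j_{k-1}\ge j_k$. If it is concave, (5) gives $j_{k-1}S_{k-1}\ge j_kS_k$. Since $w_k\ge\max(j_k,j_kS_k)$, the masses do not tend to zero. $\square$

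### 4.2 Random mechanisms

The mechanism of Section 3.3 was designed for its purpose. Random roughness has the same effect.

**Corollary 3 (Brownian log-slope).** *Let $W$ be a Brownian motion and $\phi(x)=\int_0^x\exp W\big/\int_0^1\exp W$. Almost surely, $\phi$ admits a noisy model in which the two regressions coincide.*

**Proof.** Tile $(0,1)$ by cells of widths $d_i\propto(1+|i|)^{-3/2}$, $i\in\mathbb Z$, and take their boundaries as effect points. In each cell, we place the cause point at relative position $\theta\in\{1/3,2/3\}$. Let $Z_i(\theta)$ be the logarithm of the ratio of the left slope to the right slope. By (5), this is the increment of the log-flow across the cell. It depends only on the increments of $W$ in that cell, so different cells are independent.

By Brownian scaling and dominated convergence, $\mathbb E\max_\theta Z_i(\theta)^2=O(d_i)$ and

$$\frac{\mathbb E\min_\theta Z_i(\theta)}{\sqrt{d_i}}\longrightarrow\mathbb E\min_\theta\Big(\frac1\theta\int_0^\theta W-\frac1{1-\theta}\int_\theta^1W\Big)<0 .$$

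The limit is negative because the two variables are centered and not almost surely equal. Likewise, the limit for the maximum is positive.

Choose the minimizing $\theta$ for $i\ge0$ and the maximizing one for $i<0$. The variances are summable, so the sums of the centered increments converge almost surely. The flows in cell $i$ are therefore $O(\exp(-c|i|^{1/4}))$ for some $c>0$. The edges have length at least $d_i/3$, so the zigzag is summable. $\square$

## 5 Related Work

The choice between the two regressions is an old topic in linear calibration [3,4]. The work [1] connects it with causal direction, and [2] compares the two least-squares errors in the limit of small noise, for twice differentiable mechanisms. Neither studies exact agreement at positive noise.

The closest results come from decision theory. The example in Section 2.2 is the classical fact that, under squared loss, an unbiased Bayes estimate has zero risk [5]. Bickel and Blackwell [6] extended this incompatibility to a class of other losses and gave examples that mark its limits. Bickel and Mallows [7] examined the two equations $\mathbb E[X|Y]=Y$ and $\mathbb E[Y|X]=X$, and Noorbaloochi and Meeden [8] treated unbiasedness and the Bayes property as dual notions. For globally convex or concave $\phi$, the incompatibility is an elementary consequence of Jensen's inequality. We know of no earlier regularity threshold, matching bound on the gap, or criterion for a general mechanism.

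Several of our tools are borrowed. The final step of Theorem 1 is Osgood's uniqueness argument [9]. Building a diffeomorphism from bumps on cells of slowly varying width goes back to the circle diffeomorphisms of Denjoy and Herman. Kim and Koberda [10] showed that Denjoy counterexamples exist whenever $1/\omega$ is integrable, which is the condition of Corollary 1. They record the modulus $h\log(1/h)$ as open in that setting, whereas the present problem can be decided on both sides of the threshold. Markov chains built from posterior distributions were used by Eaton [12] to study admissibility. The drift in Section 3.4 is a form of the ratchet effect [13].

## 6 Contributions

We point out three settings in which the results apply.

**Calibration:** Inverse regression has the excess squared error $\mathbb E[(\mathbb E[C|E]-\hat C)^2]\ge\beta^2$ over reverse regression. Theorem 1 bounds this cost from below using only $\mathcal E$ and the regularity of the mechanism. Theorems 3 and 4 show that noise alone does not make the cost positive.

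**Unbiased Bayes estimates:** Let $\Phi'=\phi$, and consider the Bregman loss $\Phi(c)-\Phi(\hat c)-\phi(\hat c)(c-\hat c)$. Its Bayes estimate is the posterior mean. An estimate with $\mathbb E[\phi(\hat C)|C]=\phi(C)$ is unbiased in Lehmann's sense: its expected loss is smallest when measured against the true parameter. Corollary 1 thus identifies the regularity of $\Phi''$ below which such an estimate can be Bayes with positive risk. This happens even with a bounded loss and a uniform prior.

**Causal inference:** The error comparison in [1] uses $\phi^{-1}$, and the one in [2] uses the least-squares predictor. They compare the same numbers exactly when $\beta=0$. Theorem 2 determines the mechanisms for which this is possible outside the noise-free case.

## 7 Conclusion

We asked whether the inverse of the true mechanism can be the least-squares predictor of the cause in the presence of noise. For bounded variables and diffeomorphisms whose slope has modulus $\omega$, this is possible exactly when $\int_0^1dh/\omega(h)<\infty$. The same integral controls the size of the gap, and summable zigzags decide the question for each individual mechanism.

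For independent additive noise, our answer is not a full classification. Theorem 4 leaves open the asymmetric densities that are not log-concave or for which $\vartheta$ is monotone. It would be interesting to know whether monotonicity of $\vartheta$ is the exact obstruction.
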